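\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\met}{\mathfrak{d}}
\newcommand{\drop}{\partial_{\mathrm{drop}}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Flexible Accuracy and the Dimension of the Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
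A differentially private mechanism is \emph{flexibly accurate} if its output is close to the true value of a statistic on the data that remains after a few records are dropped. The original mechanisms for this notion drop a number of records exponential in the dimension of the input. We show that for continuous statistics the cost is governed by the topological dimension of the \emph{output}.

Let $f$ depend continuously on the weights of the records, and take values in a $d$-dimensional compact metric space covered by $N$ balls of radius $\beta$. We give an $(\eps,\delta)$-private mechanism whose output is always within $\beta$ of the value of $f$ after dropping $O(d\log(N/\delta)/\eps)$ records, at most $d$ of them only in part. No sensitivity bound or convexity is assumed. The bound is optimal in this generality, and as $\delta\to0$ the optimal leading constant is exactly $d+1$. For an arbitrary bounded function into $\R^d$, dropping whole records suffices for an error of about $\sqrt d/2$ times a local sensitivity, whatever $\eps$ and $\delta$ are. We also show that releasing two real numbers can require $\Omega(\log(1/\beta)/\eps)$ drops, although for one number the dependence on $\beta$ is known to be only $2^{O(\log^*(1/\beta))}$.

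The mechanism rests on Brouwer's fixed point theorem, and the main lower bound on graphs of large girth.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differential Privacy (DP) \cite{DMNS06} is usually paid for by perturbing the answer. For a statistic of high sensitivity, the perturbation can be as large as the range. Bansal, Chunduru, Data and Prabhakaran \cite{BCDP21} proposed \emph{flexible accuracy}, which charges part of the error to the input: the answer should be nearly correct for a slightly distorted dataset. Their principal distortion is dropping records. Adding a record is not allowed, since a single invented record can justify almost any answer.

Their mechanisms bucket the records, release a private histogram, and compute the statistic from it. For records in $[0,1)^D$, resolved to within distance $\beta$, this drops on the order of $(\sqrt D/2\beta)^D\log(1/\delta)/\eps$ records, even if only two numbers are to be published. In this work we ask whether a statistic with \emph{few outputs} can always be released with few drops, however complicated the records and the statistic are.

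\paragraph{One output versus several.}
For a single real number the answer is essentially known. One can privately find a number between the smallest and the largest value of the statistic on large subsets of the data \cite{FDY22,LRSS25}. If the statistic varies continuously as a record is faded out, then the intermediate value theorem shows that this number is attained.

With two outputs the argument fails. The attained values may lie along a winding curve, and a point between them, or in their convex hull, may be far from all of them. Releasing the coordinates separately does not help, because each would be explained by a different set of dropped records. Flexible accuracy asks for one distorted dataset that explains everything published. We show that it can nevertheless be achieved, with a fixed point theorem in place of the intermediate value theorem.

\subsection{Our Contributions}
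We call a statistic \emph{continuous} if it is defined for weighted records and is continuous in the weights. Examples include the coefficients of an $\ell_2$-regularized linear or logistic regression, and $d$ predictions of a smooth neural network trained by a fixed number of gradient steps on a weighted loss (clipped to a box in each case). In the second example, the size of the network plays no role in our bounds.

\begin{itemize}
\item \textit{A Stable Value Theorem:} For a continuous statistic with $d$-dimensional range, every dataset has an answer that is flexibly accurate, with $(d+1)t$ drops, simultaneously for all datasets within distance $t$ of it (Theorem~\ref{thm:stable}).

\item \textit{Mechanisms:} We obtain a private mechanism for every continuous statistic (Theorem~\ref{thm:mech}). It yields a mechanism for \emph{every} function into $[0,1]^d$ that drops only whole records (Corollary~\ref{cor:whole}).

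\item \textit{Lower Bounds:} Both terms in our bound $O(d\log(1/\delta)/\eps+d\log N/\eps)$ are necessary, and the leading constant of the first is exact (Theorems~\ref{thm:const} and~\ref{thm:girth}). If only whole records may be dropped, our additional error is optimal up to the square root of a logarithm (Theorem~\ref{thm:whole}).
\end{itemize}

\subsection{The Role of Dimension}
Continuity with no modulus looks too weak to help with privacy. A continuous statistic may cross its whole range when one weight changes by $10^{-100}$. The reason it helps is that a point of a $d$-dimensional space cannot continuously keep track of more than $d+1$ alternatives at once. If every possible answer exposed some small group of records, we could drop the groups exposed by the current answer, recompute, and look for a fixed point. At the fixed point, the answer would expose a group that has been dropped.

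\medskip\noindent\fbox{\parbox{0.98\linewidth}{{\bf Informal result:} Fix a compact manifold or polyhedron of dimension $d\ge1$, a small output error, and $\eps\le 1$. As $\delta\to0$, the number of drops needed to release the hardest continuous statistic with this range is
\[(d+1+o(1))\,\frac{\ln(1/\delta)}{\eps}.\]}}\medskip

One statistic that attains this bound reports which of $d$ bars of a histogram are empty. The case $d=1$ is the emptiness problem from which \cite{BCDP21} derive their histogram mechanism. Thus no continuous statistic with $d$ outputs is asymptotically harder than $d$ copies of that problem.

\paragraph{Limitations.} Our mechanisms are information-theoretic, and we make no claim about running time. For the particular range $[0,1]^d$, our bounds match when $d\ge2$ is fixed or $\delta\le\beta^d$. In general, we locate the coefficient of $\log(1/\beta)/\eps$ only between $\Omega(d)$ and $O(d^2)$.

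\subsection{Related Work and Paper Organization}
\paragraph{Related work.}
The closest work is on private evaluation of black-box functions. Fang, Dong and Yi \cite{FDY22} treat monotone real functions, and Linder, Raskhodnikova, Smith and Steinke \cite{LRSS25} treat arbitrary real functions. Afzali, Ashtiani and Smith \cite{AAS26} treat functions into $\R^d$, with accuracy expressed through the convex hull of the values on large subsets; see \cite{BMNS19} for earlier use of centerpoints in DP. We ask for a point near the set of values itself, in a range that need have no linear structure. The inverse sensitivity mechanism \cite{AD20} does approximate an attained value, but the dataset that attains it may contain added records. Like it, our mechanism is an instance of the exponential mechanism \cite{MT07}, and our score is a distance to instability in the spirit of \cite{DL09}.

Theorem~\ref{thm:stable} is a relative of Karasev's topological central point theorem \cite{Kar12}. That theorem says that under a continuous map from a $(d+1)t$-simplex to a $d$-dimensional metric space, the images of all faces of codimension $t$ have a common point. We need to bound the number of records touched independently of the size of the dataset, and to keep nearly all weights integral, so we give a direct proof. Covers of multiplicity $d+1$ and fixed point arguments also occur in the study of replicability \cite{CMY23,DPVV23}.

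Our main lower bound borrows two ideas from coarse geometry. The encoding of a graph by datasets is the mod~$2$ homology cover used by Arzhantseva, Guentner and \v{S}pakula \cite{AGS12}. Lemma~\ref{lem:locate} is a privacy analogue of Willett's theorem that graphs of large girth lack Property~A \cite{Wil11}.

\paragraph{Paper organization.}
Section~\ref{sec:defs} gives the definitions, and Section~\ref{sec:stable} states the stable value theorem. The mechanisms are in Section~\ref{sec:mech} and the lower bounds in Section~\ref{sec:lower}. The proofs are collected in Section~\ref{sec:proofs}.

\section{Flexible Accuracy for Continuous Statistics}\label{sec:defs}

\subsection{Histograms and Privacy}
Let $\G$ be any ground set. A \emph{weighted histogram} is a finitely supported function $\w:\G\to\R_{\ge0}$. It is a \emph{histogram} if its values are integers; the inputs of mechanisms are always histograms. We write $|\cdot|$ for the $\ell_1$ norm, compare vectors coordinatewise, and put $u_+=\max(u,0)$. Histograms $\x,\x'$ are \emph{neighbors} if $|\x-\x'|=1$.

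A mechanism $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(\x)\in S]\le e^\eps\Pr[\M(\x')\in S]+\delta$ for all neighbors $\x,\x'$ and all events $S$. Throughout, $0<\eps\le1$ and $0<\delta\le1/2$. Iterating the definition gives, for $|\x-\x'|\le q$,
\begin{equation}\label{eq:group}
\Pr[\M(\x)\in S]\le e^{q\eps}\Pr[\M(\x')\in S]+\delta\,\frac{e^{q\eps}-1}{e^\eps-1}.
\end{equation}

\subsection{Trimmings and Accuracy}
Let $(\Y,\met)$ be a nonempty compact metric space.

\begin{defn}[Continuous statistic]
A \emph{continuous statistic} is a map $f$ from weighted histograms to $\Y$ that is continuous on the finite-dimensional box $\{\w:0\le\w\le\x\}$ for every histogram $\x$.
\end{defn}

\begin{defn}[$(m,\beta)$-accuracy]
An \emph{$m$-trimming} of a histogram $\x$ is a weighted histogram $\w\le\x$ with
\[\sum_{g\in\G}\lceil\x(g)-\w(g)\rceil\le m.\]
A mechanism with outputs in $\Y$ is \emph{$(m,\beta)$-accurate} for $f$ if, on every input $\x$ and with probability $1$, its output is within distance $\beta$ of $f(\w)$ for some $m$-trimming $\w$ of $\x$.
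\end{defn}

A partly dropped record is thus charged in full. The distortion of \cite{BCDP21} is $\drop(\x,\w)=|\x-\w|/|\x|$ for $\w\le\x$. If this formula is applied to real weights, then on inputs of size $n$ our guarantee implies their $(m/n,\beta,0)$-accuracy. We write $m^*(\Y,\beta,\eps,\delta)$ for the least $m$ such that every continuous statistic into $\Y$, over every ground set, has an $(\eps,\delta)$-DP and $(m,\beta)$-accurate mechanism.

\subsection{Dimension and Nets}
The space $\Y$ has (covering) \emph{dimension at most $d$} if every finite open cover has an open refinement in which each point lies in at most $d+1$ sets. This holds for compact subsets of $\R^d$, compact $d$-manifolds, and finite simplicial complexes of dimension $d$ \cite{Eng78}. A \emph{$\beta$-net} is a set of points whose open $\beta$-balls cover $\Y$. Unless stated otherwise, $[0,1]^d$ carries the $\ell_\infty$ metric. For $\beta\le1/2$ it has a $\beta$-net of size at most $\beta^{-d}$.

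\section{A Stable Value Theorem}\label{sec:stable}
Fix a continuous statistic $f$ into a space $\Y$ of dimension at most $d$, and a $\beta$-net $y_1,\dots,y_N$.

\begin{defn}[Acceptable answers]
$A_m(\x)$ is the set of $j\in[N]$ such that $\met(y_j,f(\w))<\beta$ for some $m$-trimming $\w$ of $\x$ that has at most $d$ non-integer coordinates.
\end{defn}

\begin{thm}[Stable value]\label{thm:stable}
Let $t\ge0$ be an integer and $m=(d+1)t$. For every histogram $\x$,
\[\bigcap_{\x':\,|\x-\x'|\le t}A_m(\x')\neq\emptyset,\]
where $\x'$ ranges over histograms.
\end{thm}

We prove Theorem~\ref{thm:stable} in Section~\ref{sec:pf-stable}. Note that $m$ does not depend on $f$, $\beta$, $N$, the ground set, or the size of $\x$.

\section{Mechanisms}\label{sec:mech}

\subsection{A Private Mechanism for Every Continuous Statistic}
Algorithm~\ref{alg:main} penalizes an answer according to how near the input is to a dataset for which that answer is unacceptable. The penalty has two slopes. A single slope would require splitting $\eps$ evenly between the weight of an answer and the normalizing constant, and would lose a factor of $2$. With a gentle slope for the heavy answers, the normalizing constant hardly moves.

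\begin{algorithm}[ht]
\caption{Stable Value Mechanism}\label{alg:main}
{\bf Parameters:} $f$; $d$; a $\beta$-net $y_1,\dots,y_N$; $\eps,\delta$; and $\eta\in(0,1/3]$.\\
{\bf Input:} A histogram $\x$.\qquad {\bf Output:} A point of the net.
\begin{algorithmic}[1]
\State $a:=\eta\eps$, \ $b:=(1-2\eta)\eps$, \ $h_0:=\lceil\ln(2N/\eta)/a\rceil$, \ $t:=h_0+\lceil\ln(1/\delta)/b\rceil-1$, \ $m:=(d+1)t$.
\ForAll{$j\in[N]$}
\State $h_\x(j):=\max\{(t+1-|\x-\x'|)_+ : j\notin A_m(\x')\}$ \Comment{$0$ if there is no such $\x'$}
\State $W_\x(j):=\exp\big(-a\min(h_\x(j),h_0)-b\,(h_\x(j)-h_0)_+\big)$
\EndFor
\State Sample $J\in[N]$ with probability proportional to $W_\x(J)$.
\State If $J\notin A_m(\x)$, replace $J$ by the least element of $A_m(\x)$. \Comment{repair step}
\State Return $y_J$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:mech}
Let $f$ be a continuous statistic into a compact metric space of dimension at most $d$ with a $\beta$-net of size $N$. Algorithm~\ref{alg:main} satisfies the following.
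\begin{itemize}
\item \underline{Privacy:} It is $(\eps,\delta)$-DP.
\item \underline{Flexible accuracy:} It is $(m,\beta)$-accurate, using trimmings with at most $d$ non-integer coordinates, where
\[m\le(d+1)\left(\frac{\ln(1/\delta)}{(1-2\eta)\eps}+\frac{\ln(2N/\eta)}{\eta\eps}+1\right).\]
\end{itemize}
Without the repair step it is $(\eps,0)$-DP, and the accuracy guarantee holds with probability at least $1-\delta$.
\end{thm}

The proof is in Section~\ref{sec:pf-mech}.

\paragraph{Choosing the parameters.}
Taking $\eta=1/3$ gives $m=O((d+1)\log(N/\delta)/\eps)$. Taking $\eta=(\ln(1/\delta))^{-1/2}$ gives $m\le(d+1+o(1))\ln(1/\delta)/\eps$ as $\delta\to0$ with the other parameters fixed.

\subsection{Arbitrary Functions and Whole Records}
Now let $f$ be any function from histograms to $[0,1]^d$. Put
\[D_m(\x)=\{\text{histograms }\x'\le\x:|\x-\x'|\le m\},\]
and let $\Delta_m(\x)$ be the largest value of $\|f(\x')-f(\x'')\|_2$ over neighbors $\x',\x''\in D_m(\x)$, or $0$ if there are none.

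\begin{corol}\label{cor:whole}
For every such $f$ and every $\beta\in(0,1/2]$, there are $m=O\big((d^2\log(d/\beta)+d\log(1/\delta))/\eps\big)$ and an $(\eps,\delta)$-DP mechanism whose output $y$ always satisfies
\[\min_{\x'\in D_m(\x)}\|y-f(\x')\|_2\le\beta+\frac{\sqrt d}{2}\,\Delta_m(\x).\]
\end{corol}

We prove this in Section~\ref{sec:pf-whole}. The mechanism is not given any bound on $\Delta_m(\x)$. If $f$ has global sensitivity $\Delta$, it is $(m/n,\beta+\sqrt d\Delta/2,0)$-accurate in exactly the sense of \cite{BCDP21}. The privacy parameters then affect only the distortion, and not the output error.

\section{Lower Bounds}\label{sec:lower}

\subsection{The Leading Constant}
\begin{thm}\label{thm:const}
Let $d\ge1$, and suppose that $\Y$ contains a homeomorphic copy of $[0,1]^d$. There is $\beta_0>0$, depending only on this copy, such that for all $\beta<\beta_0$,
\[m^*(\Y,\beta,\eps,\delta)\ge(d+1)\left\lfloor\frac1\eps\ln\frac{\eps}{(d+1)\delta}\right\rfloor.\]
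For $\Y=[0,1]^d$ one can take $\beta_0=1/2$.
\end{thm}

We prove this in Section~\ref{sec:pf-const}. With Theorem~\ref{thm:mech}, it gives the informal result of the introduction.

\begin{remark}
The proof of Theorem~\ref{thm:const} is elementary. Yet together with Theorem~\ref{thm:mech}, it shows that $[0,1]^d$ does not have dimension at most $d-1$, which is the Lebesgue--Brouwer theorem. So any proof of Theorem~\ref{thm:mech} must have topological content.
\end{remark}

\subsection{The Cost of Resolution}
For a function with $K$ real values, \cite{LRSS25} privately find, with high probability, a number between its extremes on $D_m(\x)$, where $m=2^{O(\log^*K)}\log(1/\delta)/\eps$. By rounding and the intermediate value theorem, resolution is therefore almost free when $\Y=[0,1]$. One might expect the term $\log N$ in Theorem~\ref{thm:mech} to be similarly avoidable whenever $\delta>0$. This is false already in the plane.

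\begin{thm}\label{thm:girth}
There is an absolute constant $c>0$ such that the following hold for $d\ge2$.
\begin{enumerate}
\item[(a)] If $\beta\le2^{-208}$ and $\delta\le\eps/112$, then $m^*([0,1]^d,\beta,\eps,\delta)\ge c\,d\log(1/\beta)/\eps$. This holds even if accuracy is only required with probability $1/2$.
\item[(b)] If $N\ge(2d)^{206}$ and $\delta\le\eps/(14d^2)$, there are a finite simplicial complex $\Y$ of dimension $d$ and a radius $\beta$ such that $\Y$ has a $\beta$-net of size $N$ and $m^*(\Y,\beta,\eps,\delta)\ge c\,d\log N/\eps$.
\end{enumerate}
\end{thm}

\begin{corol}\label{cor:tight}
Let $d\ge2$ and $\delta\le(\eps/(100d))^2$.
\begin{enumerate}
\item[(a)] For $N\ge2^d$, the largest value of $m^*(\Y,\beta,\eps,\delta)$, over all $\beta$ and all $\Y$ of dimension at most $d$ with a $\beta$-net of size at most $N$, is $\Theta(d\log(N/\delta)/\eps)$.
\item[(b)] For $\beta<1/2$,
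\[\Omega\!\left(\frac{d\log(1/\beta)+d\log(1/\delta)}{\eps}\right)\le m^*([0,1]^d,\beta,\eps,\delta)\le O\!\left(\frac{d^2\log(1/\beta)+d\log(1/\delta)}{\eps}\right).\]
\end{enumerate}
\end{corol}

Both statements are proved in Section~\ref{sec:pf-girth}.

\subsection{The Cost of Whole Records}
\begin{thm}\label{thm:whole}
There is an absolute constant $C$ such that the following holds. Let $m\ge0$ be an integer, $d\ge C\log(m+2)$ and $\delta\le1/(100(m+1))$. Some function $f$ from histograms to $[0,1]^d$, of Euclidean sensitivity at most $\sqrt{C\log(m+2)}$, has no $(1,\delta)$-DP mechanism whose output is always within Euclidean distance $\sqrt d/12$ of $f(D_m(\x))$.
\end{thm}

The proof is in Section~\ref{sec:pf-wholelower}. For such $\delta$, the factor $\sqrt d$ in Corollary~\ref{cor:whole} is thus optimal up to $O(\sqrt{\log m})$. Taking $m=2^{\Theta(d)}$ and $\delta=2^{-\Theta(d)}$ shows the value of the $d$ partly dropped records. Without them, exponentially many drops can be necessary. With them, $O(d^2)$ drops suffice for any continuous extension of the same function, for $\eps=1$ and error $1/12$ in each coordinate.

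\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:stable} -- Stable Values}\label{sec:pf-stable}
Refine the cover of $\Y$ by the open $\beta$-balls around $y_1,\dots,y_N$ to an open cover of multiplicity at most $d+1$. Assign each set of the refinement to one ball containing it, and let $U_j$ be the union of the sets assigned to the $j$th ball. The cover $U_1,\dots,U_N$ still has multiplicity at most $d+1$.

Let $\varphi_j(y)$ be the distance from $y$ to $\Y\setminus U_j$ (or $1$ if that set is empty), divided by the sum of these quantities over $j$. Then $\varphi$ maps $\Y$ continuously to the simplex $\Sigma$ of probability vectors on $[N]$, and
\begin{equation}\label{eq:pou}
\varphi(y)\text{ has at most $d+1$ nonzero entries},\qquad \varphi_j(y)>0\ \Rightarrow\ \met(y,y_j)<\beta.
\end{equation}

Suppose the theorem fails at $\x$. For each $j$, choose a histogram $\x_j$ with $|\x-\x_j|\le t$ and $j\notin A_m(\x_j)$. Put $F_j=(\x-\x_j)_+$ and $F'_j=(\x_j-\x)_+$. Then $\x_j=\x-F_j+F_j'$, $F_j\le\x$, and $|F_j|+|F'_j|\le t$.

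Let $\theta_j(s)$, $s\in[0,1]$, be a continuous nondecreasing path from $0$ to $F_j$ that fills the coordinates one after another. At any time it has at most one non-integer coordinate. For $\lambda\in\Sigma$ define, with the maximum taken coordinatewise,
\[T(\lambda)=\max_{j\in[N]}\ \theta_j\big(\min(1,(d+1)\lambda_j)\big).\]
This is continuous in $\lambda$, and $0\le T(\lambda)\le\x$. Hence
\[\lambda\ \longmapsto\ \varphi\big(f(\x-T(\lambda))\big)\]
is a continuous map from $\Sigma$ to itself. By Brouwer's theorem it has a fixed point $\lambda$. Write $T=T(\lambda)$ and $\w=\x-T$.

By \eqref{eq:pou}, $\lambda$ has at most $d+1$ nonzero entries. So some $j$ has $\lambda_j\ge1/(d+1)$, and for this $j$ we have $\met(f(\w),y_j)<\beta$. Let $I$ be the set of the other indices with $\lambda_i>0$, so that $|I|\le d$. Path $j$ contributes $F_j$ to the maximum, and the paths outside $I\cup\{j\}$ contribute $0$. Thus $T$, and hence $\w$, has at most $d$ non-integer coordinates, and
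\[F_j\le T\le F_j+\sum_{i\in I}F_i.\]
Since $\x_j-\w=F'_j+T-F_j$, we get
\[0\le\x_j-\w\le F'_j+\sum_{i\in I}F_i.\]
The right side is an integer vector of norm at most $(d+1)t=m$. So $\w$ is an $m$-trimming of $\x_j$, and it witnesses $j\in A_m(\x_j)$. This contradicts the choice of $\x_j$. \qed

\subsection{Proof of Theorem~\ref{thm:mech} -- The Stable Value Mechanism}\label{sec:pf-mech}
The score $h_\x(j)$ is an integer in $[0,t+1]$. It changes by at most $1$ between neighbors, and equals $t+1$ exactly when $j\notin A_m(\x)$. By Theorem~\ref{thm:stable}, some $j$ has $h_\x(j)=0$. Hence $A_m(\x)\ne\emptyset$, and $Z_\x:=\sum_jW_\x(j)\ge1$. The choice of $h_0$ gives $Ne^{-ah_0}\le\eta/2$.

\paragraph{Flexible accuracy.}
After the repair step we have $J\in A_m(\x)$, which is the stated guarantee. The bound on $m$ follows from the definition of $t$. Before the repair step,
\begin{equation}\label{eq:fail}
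\Pr[J\notin A_m(\x)]\le Ne^{-ah_0}e^{-b(t+1-h_0)}\le\eta\delta/2\le\delta/6.
\end{equation}

\paragraph{Differential privacy.}
Let $\x,\x'$ be neighbors. Since $a\le b$, each weight changes by a factor of at most $e^b$. If $h_\x(j)\le h_0$, then $W_{\x'}(j)\le e^aW_\x(j)$. Otherwise $W_\x(j)\le e^{-ah_0}$, and so
\[W_{\x'}(j)-W_\x(j)\le(e^b-1)e^{-ah_0}\le2\eps e^{-ah_0}.\]
Summing over $j$ and using $Z_\x\ge1$,
\[Z_{\x'}\le e^aZ_\x+2\eps Ne^{-ah_0}\le e^aZ_\x+a\le e^{2a}Z_\x.\]
Therefore $W_\x(j)/Z_\x\le e^{b+2a}\,W_{\x'}(j)/Z_{\x'}$. As $b+2a=\eps$, the sampling step is $(\eps,0)$-DP. By \eqref{eq:fail}, the repair step changes each output distribution by at most $\delta/6$ in total variation. The whole mechanism is thus $(\eps,(1+e^\eps)\delta/6)$-DP, and $1+e^\eps<6$. \qed

\subsection{Proof of Corollary~\ref{cor:whole} -- Arbitrary Functions}\label{sec:pf-whole}
Given a weighted histogram $\w$, let $X_\w$ be the random histogram obtained by rounding each coordinate independently to its floor or ceiling, preserving its mean. Then $\bar f(\w)=\E f(X_\w)$ is a continuous statistic into $[0,1]^d$. In the Euclidean metric, the cube has a $\beta$-net of size at most $(\sqrt d/\beta)^d$.

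Apply Theorem~\ref{thm:mech} to $\bar f$ with $\eta=1/3$. The output is within $\beta$ of $\bar f(\w)$, for an $m$-trimming $\w$ of $\x$ with at most $d$ non-integer coordinates. Every value of $X_\w$ lies in $D_m(\x)$, since partly dropped records were charged in full. Also, $X_\w$ is determined by at most $d$ independent bits, with means $p_i$, say. The Efron--Stein inequality, summed over the coordinates of $f$, gives
\[\E\|f(X_\w)-\bar f(\w)\|_2^2\le\sum_ip_i(1-p_i)\,\Delta_m(\x)^2\le\frac d4\,\Delta_m(\x)^2.\]
So some value $\x'$ of $X_\w$ satisfies $\|f(\x')-\bar f(\w)\|_2\le\sqrt d\,\Delta_m(\x)/2$. \qed

\subsection{Proof of Theorem~\ref{thm:const} -- The Leading Constant}\label{sec:pf-const}
Let $\iota:[0,1]^d\to\Y$ be an embedding. Let $2\beta_0$ be the minimum of $\met(\iota(u),\iota(u'))$ over pairs with $\|u-u'\|_\infty=1$. It is positive by compactness, and equals $1$ when $\iota$ is the identity. Take $\G=[d]$ and
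\[f(\w)=\iota\big(\min(1,\w(1)),\dots,\min(1,\w(d))\big).\]
Let $q$ be the floor in the statement; we may assume $q\ge1$. Consider $\x=(q,\dots,q)$ and the $d+1$ histograms
\[\x_0=\x+q\e_1,\qquad \x_i=\x-q\e_i\quad(i\in[d]).\]

Let $\M$ be $(\eps,\delta)$-DP and $(m,\beta)$-accurate for $f$. The outputs that violate the accuracy guarantee for $\x_i$ have probability $0$ under $\M(\x_i)$. By \eqref{eq:group}, under $\M(\x)$ they have probability less than $\delta e^{q\eps}/\eps\le1/(d+1)$. So some point of $\Y$ satisfies the guarantee for all of $\x_0,\dots,\x_d$.

Let $\w_0,\dots,\w_d$ be the corresponding trimmings. For $i\in[d]$ we have $\w_i(i)=0$ and $\met(f(\w_0),f(\w_i))\le2\beta<2\beta_0$, which forces $\w_0(i)<1$. Hence
\[m\ge\sum_i\lceil\x_0(i)-\w_0(i)\rceil=|\x_0|=(d+1)q,\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:girth} -- The Cost of Resolution}\label{sec:pf-girth}
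We encode the vertices of a graph by datasets. We show that the encoded vertex cannot be located privately, even roughly, but can be located roughly by a continuous map. We then draw the graph in the range.

\subsubsection{Encoding a Graph}
Let $R\ge2$ be an integer, to be chosen later, and let $k=\lfloor1/\eps\rfloor\ge1/(2\eps)$. By the theorem of Erd\H{o}s and Sachs \cite{ES63}, for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $D^g$ vertices. So there is a connected $64$-regular graph $\Gamma=([M],E)$ of girth at least $17R$, with $M\le2^{102R}$. We write $\dist$ for its path metric.

Identify subsets of $E$ with vectors $z\in\{0,1\}^E$. For a vertex $v$, let $C_v$ consist of those $z$ whose set of odd-degree vertices is $\{1\}\triangle\{v\}$. These sets are disjoint, and they are nonempty because $\Gamma$ is connected. Let $C$ be their union, and write $v(z)=v$ for $z\in C_v$. Flipping the bit of an edge $vv'$ is a bijection from $C_v$ to $C_{v'}$.

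For $z\in C$, let $\x^z$ be the histogram over $E\times\{0,1\}$ with $k$ copies of $(e,z_e)$ for each $e\in E$. All these histograms have the same size. The odd-degree vertices of $z\oplus z'$ are $\{v(z)\}\triangle\{v(z')\}$, so $z\oplus z'$ contains a path from $v(z)$ to $v(z')$. Thus
\begin{equation}\label{eq:code}
\dist(v(z),v(z'))\le|z\oplus z'|=\frac{|\x^z-\x^{z'}|}{2k}.
\end{equation}
By a \emph{random encoding} we mean $\x^z$, where $v$ is a uniform vertex and $z$ is uniform in $C_v$.

\begin{lem}\label{lem:locate}
Let $\ell\ge0$ be an integer, $p\in(0,1]$ and $\delta\le p\eps/14$. Suppose that an $(\eps,\delta)$-DP mechanism, given a random encoding $\x^z$, outputs a vertex within distance $\ell$ of $v(z)$ with probability at least $p$. Then the girth of $\Gamma$ is at most $2\ell+2\log_2(1/p)+2$.
\end{lem}

\begin{proof}
Let $P_v$ be the output distribution on $\x^z$, averaged over $z\in C_v$. For an edge $vv'$, the bijection above pairs histograms at distance $2k\le2/\eps$. So \eqref{eq:group} gives, for every $S$,
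\[P_v(S)\le8P_{v'}(S)+7\delta/\eps\le8P_{v'}(S)+p/2.\]
Let $s_j$ be the probability that the output is within distance $j$ of $v(z)$. Fix $j\ge\ell$, so that $s_j\ge p$, and suppose that the girth exceeds $2j+2$. For an ordered pair of adjacent vertices put
\[S_{vv'}=\{u:\ \dist(v,u)\le j,\ \ \dist(v',u)=\dist(v,u)+1\}.\]
The girth assumption has two consequences. If $\dist(v,u)\le j$, then $u\in S_{vv'}$ for at least $63$ neighbors $v'$ of $v$. Given $v'$ and $u$, we have $u\in S_{vv'}$ for at most one $v$, and only if $\dist(v',u)\le j+1$. Summing over the $64M$ ordered pairs,
\[63s_j\le\frac1M\sum_{(v,v')}P_v(S_{vv'})\le\frac1M\sum_{(v,v')}\Big(8P_{v'}(S_{vv'})+\frac p2\Big)\le8s_{j+1}+32s_j.\]
Hence $s_{j+1}\ge2s_j$. Put $h=\lfloor\log_2(1/p)\rfloor+1$. If the girth exceeded $2(\ell+h)$, we could apply this for $j=\ell,\dots,\ell+h-1$ and obtain $s_{\ell+h}\ge2^hp>1$.
\end{proof}

\subsubsection{Locating the Vertex Continuously}
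Regard $\Gamma$ as a compact metric space in which each edge is a segment of length $1$. For a weighted histogram $\w$ over $E\times\{0,1\}$, put
\[\lambda_z(\w)=\Big(R-\frac{|\w-\x^z|}{2k}\Big)_+,\qquad \mu(\w)=\max_{z\in C}\lambda_z(\w).\]
If $\w\le\x^z$, then $|\w-\x^{z'}|\ge|\x^{z'}|-|\w|=|\w-\x^z|$ for all $z'\in C$. Therefore
\begin{equation}\label{eq:mu}
\w\le\x^z\quad\Rightarrow\quad\mu(\w)=\lambda_z(\w).
\end{equation}

\begin{lem}\label{lem:center}
There is a continuous map $\pi:\{\w:\mu(\w)>0\}\to\Gamma$ with the following property. If $\lambda_z(\w)>0$, then both endpoints of any edge containing $\pi(\w)$ are within distance $4R$ of $v(z)$.
\end{lem}

\begin{proof}
We take $\pi(\w)$ to be the point $u\in\Gamma$ that minimizes
\[Q_\w(u)=\sum_{z'\in C}\lambda_{z'}(\w)\,\dist(u,v(z'))^2.\]
Fix $z$ with $\lambda_z(\w)>0$. By \eqref{eq:code}, every $v(z')$ with a positive coefficient is at distance less than $2R$ from $v(z)$. It is therefore at distance more than $2R$ from any $u$ with $\dist(u,v(z))\ge4R$, and such a $u$ has $Q_\w(u)>Q_\w(v(z))$. So every minimizer lies in the open ball of radius $4R$ about $v(z)$. Since distances between vertices are integers, this gives the claim about endpoints.

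As the girth exceeds $16R$, this ball is a tree, and its own path metric agrees with $\dist$. In a tree, the squared distance to a point is strictly convex along every path. So the minimizer is unique.

Finally, let $\w_n\to\w$ with $\mu(\w)>0$. Then $Q_{\w_n}\to Q_\w$ uniformly, so every limit point of $\pi(\w_n)$ minimizes $Q_\w$. By compactness and uniqueness, $\pi(\w_n)\to\pi(\w)$.
\end{proof}

In both parts of the theorem we use $r=\lfloor d/2\rfloor$ disjoint copies of the ground set $E\times\{0,1\}$, and write $\w=(\w_1,\dots,\w_r)$. We will construct a statistic for which every private $(m,\beta)$-accurate mechanism has
\begin{equation}\label{eq:goal}
m>rk(R-1)=\Omega(dR/\eps).
\end{equation}
Given such a mechanism $\M$, we use it as follows on a histogram over $E\times\{0,1\}$. Place that histogram in a uniformly random copy $i$, fill the other copies with independent random encodings, and run $\M$ to get $y$. The pair $(i,y)$ is an $(\eps,\delta)$-DP function of the histogram. When the histogram is itself a random encoding, the copies are independent random encodings $\x^{z_1},\dots,\x^{z_r}$, and $i$ is independent of $(z_1,\dots,z_r,y)$.

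\subsubsection{Part (a): The Cube}
Take $R=\lfloor\log_2(1/\beta)/104\rfloor\ge2$, so that $\beta<1/(2M)$. Define a continuous map $\psi:\Gamma\to[0,1]^2$ by drawing each edge $uv$, with $u<v$, as the two segments
\[(u,u)/M\ \longrightarrow\ (v,u)/M\ \longrightarrow\ (v,v)/M.\]
Edges may cross or overlap. We only need that every point on the drawing of $uv$ has a coordinate equal to $u/M$ or $v/M$. Let the $i$th pair of coordinates of $f(\w)$ be
\[\min(1,\mu(\w_i))\cdot\psi(\pi(\w_i)),\]
read as $0$ when $\mu(\w_i)=0$. If $d$ is odd, let the last coordinate be $0$. This is a continuous statistic.

Suppose $m\le rk(R-1)$. With probability at least $1/2$, the output $y$ is within $\beta$ of $f(\w)$ for an $m$-trimming $\w$. At least half of the copies then lose weight at most $2k(R-1)$, and so have $\lambda_{z_i}(\w_i)\ge1$. For such a copy, Lemma~\ref{lem:center} shows that one of its two coordinates of $f(\w)$ equals $u/M$, where $u$ is a vertex with $\dist(u,v(z_i))\le4R$.

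Now pick one of the two coordinates of $y$ belonging to copy $i$ at random, multiply it by $M$, and round to the nearest element of $[M]$. With probability at least $1/8$, the result is within distance $4R$ of $v(z_i)$. By Lemma~\ref{lem:locate}, the girth is at most $8R+8<17R$, a contradiction. This proves \eqref{eq:goal}, and part~(a).

\subsubsection{Part (b): A Skeleton of the Simplex}
Let $\Y$ be the set of probability vectors on $N$ labels with at most $d+1$ nonzero entries, with the $\ell_1$ metric. Let $\beta=2-1/(d+1)$. Every point is within $2-2/(d+1)$ of a unit vector, so the $N$ unit vectors form a $\beta$-net. Since $\beta<2$, two points at distance at most $\beta$ have intersecting supports.

Take $R=\lfloor\log_2N/103\rfloor\ge2\log_2d\ge2$. Then $rM+1\le dM\le N$, so we may name some of the labels $0$ and $(i,u)$, for $i\in[r]$ and $u\in[M]$. Let $\sigma_i:\Gamma\to\Y$ send the vertex $u$ to the unit vector at $(i,u)$ and be linear on edges. With $\mu_0=(1-\sum_i\mu(\w_i))_+$, define
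\[f(\w)=\frac{\mu_0\,\e_0+\sum_i\mu(\w_i)\,\sigma_i(\pi(\w_i))}{\mu_0+\sum_i\mu(\w_i)},\]
omitting the terms with $\mu(\w_i)=0$. The denominator is at least $1$, and the support has size at most $2r+1\le d+1$. So $f$ is a continuous statistic into $\Y$.

Suppose $m\le rk(R-1)$, and let $\w$ be an $m$-trimming of $(\x^{z_1},\dots,\x^{z_r})$. Then $\sum_i\mu(\w_i)\ge rR-m/(2k)\ge1$, so $\mu_0=0$. By \eqref{eq:mu} and Lemma~\ref{lem:center}, every label in the support of $f(\w)$ has the form $(j,u)$ with $\dist(u,v(z_j))\le4R$. The support of $y$ therefore contains such a label.

Pick a uniformly random label from the support of $y$. Output $u$ if the label is $(i,u)$, and an arbitrary vertex otherwise. With probability at least $1/(r(d+1))\ge1/d^2$, the result is within distance $4R$ of $v(z_i)$. By Lemma~\ref{lem:locate}, the girth is at most $8R+4\log_2d+2\le10R+2<17R$, a contradiction. This proves \eqref{eq:goal}, and completes the proof of Theorem~\ref{thm:girth}. \qed

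\subsubsection{Proof of Corollary~\ref{cor:tight}}
The upper bounds are Theorem~\ref{thm:mech} with $\eta=1/3$. The hypothesis on $\delta$ gives $\eps/((d+1)\delta)\ge50/\sqrt\delta$. So Theorem~\ref{thm:const} yields the lower bound $(d+1)\ln(1/\delta)/(2\eps)$ for the cube, for every $\beta<1/2$. This bound also applies to part~(a), because the cube has a $\frac13$-net of size $2^d$.

The other term in each lower bound comes from Theorem~\ref{thm:girth}, whose conditions on $\delta$ hold. That theorem does not cover $N<(2d)^{206}$ or $\beta>2^{-208}$. In those cases $\log N$ or $\log(1/\beta)$, respectively, is $O(\log(1/\delta))$, and the first bound suffices. \qed

\subsection{Proof of Theorem~\ref{thm:whole} -- The Cost of Whole Records}\label{sec:pf-wholelower}
By the Gilbert--Varshamov bound, the pairs $(s,a)\in[m+1]\times[100]$ can be assigned binary codewords of length $L\le C\log(m+2)$ with pairwise Hamming distance at least $L/4$. Put $r=\lfloor d/L\rfloor$, so that $rL\ge d/2$. The ground set is $[r]\times[m+1]\times[100]$.

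The $i$th block of $L$ coordinates of $f(\x)$ is the codeword of the lexicographically least $(s,a)$ with $\x(i,s,a)>0$, or zero if there is none. Any remaining coordinates are zero. A record affects only one block, so the sensitivity is at most $\sqrt L$.

Let $\x$ contain one record $(i,s,a_{is})$ for each $i$ and $s$, where the $a_{is}\in[100]$ are independent and uniform. Suppose the output is always within $\sqrt d/12$ of $f(\x')$ for some $\x'\in D_m(\x)$. No block of $\x'$ is empty. The squared error is at most $rL/72$, so at most $r/4$ blocks have error $\sqrt L/4$ or more. Decode block $i$ of the output to a nearest codeword $(\hat s_i,\hat a_i)$. In at least $3r/4$ blocks, this names a record of $\x$.

On the other hand, fix $i$ and $s$. Write $\Pr'$ for probabilities when the mechanism is run without the record $(i,s,a_{is})$. Its output is then independent of $a_{is}$. Using privacy twice,
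\[\Pr[\hat s_i=s,\ \hat a_i=a_{is}]\le\frac{e}{100}\,{\Pr}'[\hat s_i=s]+\delta\le\frac{e^2}{100}\Pr[\hat s_i=s]+2\delta.\]
Summing over $s$, block $i$ names a record of $\x$ with probability at most $e^2/100+2(m+1)\delta<1/10$. This contradicts the bound of $3r/4$ blocks. \qed

\end{document}
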